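# Finding Minimum-Cost Circulations with Elementary Data Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Tarjan showed that a minimum-cost circulation in a network with $n$ vertices, $m$ arcs, and real capacities can be found deterministically in $O(nm\log(n^2/m)\min\{\log(nC),\,m\log n\})$ time, with arithmetic at unit cost. The first term of the minimum applies to integer costs of magnitude at most $C$, and the second to arbitrary real costs. We give a short, self-contained proof of this theorem that uses only arrays, linked records, and binary heaps.

The main new step replaces size-bounded Sleator–Tarjan trees by a hierarchy of shortcuts that are built on demand, never rebalanced, and periodically thrown away. One recurrence bounds both the cost of the hierarchy and the number of nonsaturating pushes. The proof also does without finger search trees, minimum mean cycles, the arc-fixing lemma, and a separate maximum flow algorithm.

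## 1 Introduction

In the *minimum-cost circulation problem*, each arc of a network has a capacity and a unit cost, and we seek the cheapest flow that respects the capacities and is conserved at every vertex. Table 1 lists some known time bounds. Here $n$ and $m$ count the vertices and arcs, and $U$ and $C$ bound the magnitudes of the capacities and costs. A term involving $U$ or $C$ requires the corresponding data to be integral. Logarithms in time bounds are taken to be at least one.

| # | Date | Authors | Running time |
|---|---|---|---|
| 1 | 1987 | Goldberg and Tarjan [9] | $O(nm\log(n^2/m)\min\{\log(nC),m\log n\})$ |
| 2 | 1989 | Goldberg and Tarjan [10] | $O(nm\log n\,\min\{\log(nC),m\log n\})$ |
| 3 | 1992 | Ahuja, Goldberg, Orlin, and Tarjan [1] | $O(nm\log\log U\log(nC))$ |
| 4 | 1993 | Orlin [14] | $O(m\log n\,(m+n\log n))$ |
| 5 | 2022–23 | Chen et al. [5], van den Brand et al. [4] | $m^{1+o(1)}\log U\log C$ |
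| 6 | 2026 | Wice [19] | $m\log^{O(1)}(nUC)$, expected |

Table 1: Selected bounds for the minimum-cost circulation problem.

Our subject is bound 1, the main result of [9] (Theorems 7.6 and 8.6 of the report). None of the later bounds in the table implies it. Bound 2 is weaker on dense networks. Bound 4 improves the second term of the minimum, but not in general the first. Bounds 3, 5, and 6 depend on the capacities, as does the recent simplification of algorithm 5 by Kyng et al. [13].

Goldberg and Tarjan repeatedly halve an error parameter with a subroutine called *refine*. An $O(n^3)$-time version of *refine* is easy, and the difficulty lies in reaching $O(nm\log(n^2/m))$. Both of their routes to this bound use the dynamic trees of Sleator and Tarjan [17] with a limit on tree size. Both also need a charging argument for small and large trees, and finger search trees with a further amortized analysis. Kang and Payor [11], who obtain the same logarithmic factor for flow rounding, also use size-bounded dynamic trees. We know of no earlier proof of bound 1 that avoids them.

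Our proof differs from that of [9] in three ways.

1. Flow moves along *shortcuts*. A shortcut on level $i$ bundles up to four shortcuts on level $i-1$, and level $i$ is thrown away after about $n/2^i$ updates. This keeps the level's size near $n/2^i$, so each level costs constant amortized time per update. With about $\log_2(n^2/m)$ levels, the top level is small enough to be traversed $O(n^2)$ times.
2. Active vertices are found by scanning an array of small binary heaps.
3. The strongly polynomial bound follows from the geometric convergence of the prices and a Bellman–Ford computation. We need neither Karp's minimum cycle mean algorithm [12] nor a theorem on fixed arcs. The first call of *refine* decides feasibility.

Much of the setting is inherited. Approximate optimality is due to Tardos [18] and Bertsekas [3]. The outer loop and the arguments of Section 4 are adapted from [9], where the wave order is credited to Leiserson and to Bertsekas. Charging iterations to arcs goes back to Tardos, and Radzik and Goldberg [15] make a related use of one fixed price function.

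Sending flow along stored paths, with values kept as differences, comes from Galil and Naamad [8] and Sleator and Tarjan [17]. The nearest relatives of our hierarchy are Frederickson's topology trees [7] and Eppstein's recursive compression of a tree for updates known in advance [6]. Rebuilding on a geometric schedule is an idea of Bentley and Saxe [2], also used in [5]. Sen and Tarjan [16] use rebuilding in place of rebalancing in search trees. Our proofs invoke none of these results.

Section 2 fixes notation, and Section 3 reduces the problem to *refine*. Section 4 describes *refine*, and Section 5 implements it.

## 2 Foundations

We use the formulation of [9]. The network is a directed graph $(V,E)$ without loops or multiple arcs, in which the reverse of every arc is an arc, and $m\ge n-1\ge1$. Each arc has a real capacity $u(v,w)$ and a real cost $c(v,w)=-c(w,v)$. Let $C=\max\{1,\max_{a\in E}|c(a)|\}$. Adding, subtracting, comparing, and halving real numbers take unit time.

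A *pseudoflow* is a function $f$ on arcs with $f(v,w)=-f(w,v)$ and $f(v,w)\le u(v,w)$. These constraints concern each pair of opposite arcs separately, so in $O(m)$ time we can find a pseudoflow or see that there is none. The *excess* of $v$ is $e(v)=\sum_{(w,v)\in E}f(w,v)$, and $v$ is *active* if $e(v)>0$. A *circulation* is a pseudoflow whose excesses are all zero. Since the excesses sum to zero, this is the same as having no active vertex. The cost of $f$ is $\frac12\sum_a c(a)f(a)$.

The *residual capacity* of an arc $a$ is $u(a)-f(a)$. The arc is *residual* if this is positive and *saturated* otherwise. Given *prices* $p:V\to\mathbb R$, the *reduced cost* of $(v,w)$ is
$$c_p(v,w)=c(v,w)-p(v)+p(w).$$
A cycle or a circulation has the same cost under $c_p$ as under $c$. A pseudoflow is *$\epsilon$-optimal for $p$* if $c_p(a)\ge-\epsilon$ for every residual arc $a$.

**Lemma 2.1** *A circulation $f$ that is $0$-optimal for some $p$ has minimum cost.*

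*Proof:* For any circulation $g$, the cost of $g$ minus that of $f$ is the sum of $c_p(a)(g(a)-f(a))$ over the arcs with $g(a)>f(a)$. These arcs are residual for $f$, so every term is nonnegative. ∎

## 3 The Approximation Framework

The subroutine $\mathit{refine}(\epsilon,f,p)$ takes a number $\epsilon>0$, a pseudoflow $f$, and prices $p$. It will have two properties.

- **(R1)** It either gives up, or returns a circulation that is $\epsilon$-optimal for new prices $p'$ with $p\le p'\le p+3n\epsilon$.
- **(R2)** It does not give up if some circulation is $2\epsilon$-optimal for $p$.

Between calls we use the following procedure, *tighten*, to skip values of $\epsilon$ at which there is nothing to do.

**Lemma 3.1** *Let $f$ be $\epsilon$-optimal for $p$. In $O(nm)$ time we can find $\epsilon'\in[0,\epsilon]$ and prices $p'$ with $p-n\epsilon\le p'\le p$ such that $f$ is $\epsilon'$-optimal for $p'$, and either $\epsilon'=0$ or some simple residual cycle has cost at most $-\epsilon'$.*

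*Proof:* Put $q_0=p$, and for $j=1,\dots,n$ compute
$$q_j(v)=\min\Big\{q_{j-1}(v),\ \min_{(v,w)\text{ residual}}\big(c(v,w)+q_{j-1}(w)\big)\Big\}.$$
Then $q_j(v)-p(v)$ is the least reduced cost of a residual walk from $v$ with at most $j$ arcs, so it lies in $[-j\epsilon,0]$. Let $\delta=\max_v(q_{n-1}(v)-q_n(v))$. Every residual arc $(v,w)$ has $c(v,w)+q_{n-1}(w)\ge q_n(v)\ge q_{n-1}(v)-\delta$. Thus $f$ is $\delta$-optimal for $q_{n-1}$.

Suppose $\delta>0$, and let $v$ attain the maximum. A walk that defines $q_n(v)$ has $n$ arcs, so it contains a simple cycle $\Gamma$. Removing $\Gamma$ from the walk shows that $q_{n-1}(v)\le q_n(v)-c(\Gamma)$, that is, $c(\Gamma)\le-\delta$.

We may therefore return $(\delta,q_{n-1})$ if $\delta<\epsilon$, and $(\epsilon,p)$ otherwise. ∎

```
procedure min-cost;
    f ← any pseudoflow;              [if none exists, report infeasibility]
    p ← 0;  ε ← C;
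    while ε > 0 do begin
        ε ← ε/2;
        (f, p) ← refine(ε, f, p);    [if it gives up, report infeasibility]
        (ε, p) ← tighten(ε, f, p);
    end;
    return f;
end.
```

Figure 1: The outer loop.

**Theorem 3.2** *If refine satisfies (R1) and (R2), the algorithm of Figure 1 is correct and makes $O(m\log n)$ iterations. If the costs are integers, it also makes $O(\log(nC))$ iterations.*

*Proof:* Every circulation is $C$-optimal for the zero prices. Hence the first call of *refine* gives up exactly when there is no circulation. In later calls the current circulation satisfies the hypothesis of (R2). The output is optimal by Lemma 2.1.

Let $\epsilon_j,f_j,p_j$ be the values after iteration $j$, and fix any $J\ge1$ with $\epsilon_J>0$. We must bound $J$. For each $j\le J$, Lemma 3.1 gives a simple cycle $\Gamma_j$, residual for $f_j$, with
$$-n\epsilon_j\le c(\Gamma_j)\le-\epsilon_j .$$
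If the costs are integers, then $c(\Gamma_J)\le-1$. Thus $1/n\le\epsilon_J\le C/2^J$, and $J\le\log_2(nC)$.

Now let the costs be arbitrary. Iteration $j+1$ changes each price by an amount in $[-n\epsilon_j/2,\,3n\epsilon_j/2]$, so it changes each reduced cost by at most $2n\epsilon_j$. Since $\epsilon$ at least halves in every iteration, $|c_{p_J}(a)-c_{p_j}(a)|\le4n\epsilon_j$ for all arcs $a$. Let $a_j$ be an arc of $\Gamma_j$ that minimizes $c_{p_J}$. We have $c_{p_j}(a_j)\ge-\epsilon_j$, and $\Gamma_j$ has at most $n$ arcs, so
$$\epsilon_j/n\ \le\ -c_{p_J}(a_j)\ \le\ 5n\epsilon_j .$$
A given arc satisfies these inequalities for at most $1+\log_2(5n^2)$ values of $j$. Hence $J=O(m\log n)$. ∎

## 4 Refinement by Waves

An arc is *admissible* if it is residual and has negative reduced cost. A *sink* is a vertex that no admissible arc leaves. Figure 2 describes *refine*. Each *round* relabels the active vertices and then moves excess forward in one *wave*. The choice of paths is left open until Section 5.

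```
procedure refine(ε, f, p);
    saturate all arcs of negative reduced cost;
    list the vertices in any order;
    while some vertex is active do begin                  [a round]
        for each active vertex v do begin                 [relabel v]
            if v has been relabeled 3n times in this call then give up;
            p(v) ← p(v) + ε;
            move v to the front of the list;
        end;
        for each vertex v, in list order, do              [the wave]
            while v is active and is not a sink do begin
                choose a nonempty path P of admissible arcs from v;
                send min{e(v), least residual capacity on P} along P;
            end;
    end;
    return (f, p);
end.
```

Figure 2: The *refine* subroutine.

A send is *saturating* if it saturates an arc. A nonsaturating send leaves $v$ inactive and so ends its turn in the wave.

**Lemma 4.1** *After the initialization, $f$ is always $\epsilon$-optimal for $p$, and every admissible arc leads forward in the list. An arc becomes admissible only when its tail is relabeled. At the start of each round, every active vertex is a sink.*

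*Proof:* Initially no arc is admissible, and all the claims hold. A send creates only residual arcs of positive reduced cost.

Relabeling a sink $v$ lowers the reduced costs of the residual arcs leaving $v$ from at least $0$ to at least $-\epsilon$. It raises those of the residual arcs entering $v$ from at least $-\epsilon$ to at least $0$. So no admissible arc now enters $v$, which justifies moving $v$ to the front. All other sinks remain sinks.

Finally, a vertex ends its turn in a wave inactive or a sink. It receives no more excess in that wave, because excess moves forward. ∎

**Lemma 4.2** *A call of refine makes at most $3n^2$ relabelings and $3n^2+1$ rounds. Arcs become admissible at most $3nm$ times in all, and there are at most $3nm$ saturating sends. Property (R1) holds.*

*Proof:* Each vertex is relabeled at most $3n$ times, and every completed round relabels some vertex. By Lemma 4.1, each arc becomes admissible at most $3n$ times. Each saturating send makes an admissible arc inadmissible. A wave has at most $n$ other sends, so the call terminates. Now (R1) follows from Lemma 4.1 and the limit on relabelings. ∎

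**Lemma 4.3** *Property (R2) holds.*

*Proof:* Let the circulation $g$ be $2\epsilon$-optimal for the input prices $p_0$. Consider a moment at which $v$ is active, and put $h=p-p_0$. Let $S$ be the set of vertices reachable from $v$ along arcs with $f<g$. Every arc leaving $S$ has $f\ge g$, and the net flow of $g$ out of $S$ is zero, so the total excess of $S$ is at most zero. Thus some $w\in S$ has negative excess. No send makes an excess negative, so $w$ has not been active since the initialization, and $h(w)=0$.

If $f(x,y)<g(x,y)$, then $(x,y)$ is residual for $f$ and $(y,x)$ is residual for $g$. Therefore
$$h(x)-h(y)=c_{p_0}(x,y)-c_p(x,y)\le2\epsilon+\epsilon .$$
Summing along a simple path of such arcs from $v$ to $w$ gives $h(v)\le3(n-1)\epsilon$. So $v$ has been relabeled fewer than $3n$ times. ∎

## 5 Use of Shortcuts

It remains to choose the paths so that nonsaturating sends are few and all sends are cheap. Put
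$$L=1+\lfloor\log_2(n^2/m)\rfloor,\qquad k=2^L>n^2/m .$$

### 5.1 The Shortcut Structure

We maintain a *forest* $F$, that is, an acyclic set of arcs with at most one leaving each vertex. A vertex that no arc of $F$ leaves is a *root*. Each arc of $F$ has a real *value*, which will be its residual capacity. Initially $F$ is empty.

Certain paths in $F$ are recorded as *shortcuts*, on levels $0,\dots,L$. The $0$-shortcuts are the arcs of $F$. Call a vertex an *$i$-stop* if it is a root or the first vertex of an $i$-shortcut. There are two invariants.

- **(S1)** For $i\ge1$, each $i$-shortcut is a concatenation of one to four $(i-1)$-shortcuts, its *children*. Each shortcut has at most one parent.
- **(S2)** Each $i$-shortcut ends at an $i$-stop.

The shortcuts on one level are arc-disjoint by (S1), but they need not cover $F$. Since at most one arc of $F$ leaves a vertex, each vertex starts at most one $i$-shortcut, and no $i$-stop is interior to an $i$-shortcut. A table indexed by $(i,v)$ gives the $i$-shortcut that starts at $v$, if there is one. We call an $L$-stop *exposed*. An exposed vertex is an $i$-stop for every $i$.

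A shortcut $P$ stores its ends, its parent, its children, and two numbers $d(P)$ and $b(P)$. The value of an arc is the sum of $d(P)$ over all shortcuts $P$ that contain it. On level $0$ we keep $b(P)=d(P)$, and on higher levels
$$b(P)=d(P)+\min\{b(Q):Q\text{ is a child of }P\}.$$
If $P$ has no parent, then $b(P)$ is the least value on $P$. Subtracting $\delta$ from $d(P)$ and $b(P)$ subtracts $\delta$ from every value on $P$. The arcs of least value on $P$ can be listed in $O(L)$ time each, by descending into the children that attain the minimum.

Three constant-time steps change the shortcuts above level $0$ without changing any value.

- *Bundle* up to four consecutive parentless shortcuts of one level under a new parent with $d=0$.
- *Split* a shortcut between two of its children. Both halves inherit its $d$, compute their own $b$, and take its place among the children of its parent, if it has one.
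- *Discard* a parentless shortcut $P$, adding $d(P)$ to $d(Q)$ and $b(Q)$ for each child $Q$.

The central operation is *expose*, shown in Figure 3. On each level it walks from $v$ until it meets a root or the part of $F$ already covered by that level, and it bundles what it has walked over.

```
procedure expose(v);
    for i ← 1 to L do begin
        x ← v;
        while a parentless (i−1)-shortcut starts at x do
            move x to the end of that shortcut;
        bundle the shortcuts just traversed in fours,
            the last bundle possibly smaller;
        if an (i−1)-shortcut Q starts at x and is not a first child then
            split the parent of Q just before Q;
    end;
end.
```

Figure 3: The *expose* operation.

Call a shortcut above level $0$ *thin* if it has fewer than four children.

**Lemma 5.1** *The operation expose$(v)$ preserves (S1) and (S2), leaves every $i$-stop an $i$-stop, and makes $v$ exposed. It adds at most three thin shortcuts to each level. It takes $O(L)$ time, plus constant time per new shortcut.*

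*Proof:* Every vertex is a $0$-stop. Suppose that iteration $i$ begins with $v$ an $(i-1)$-stop and with (S2) true on level $i-1$. Then the walk visits only $(i-1)$-stops. It ends at a vertex $x$ that is a root or starts an $(i-1)$-shortcut with a parent. After the split, if one is needed, $x$ is an $i$-stop. The new bundles lead consecutively from $v$ to $x$, and the first half of a split shortcut ends at $x$. Hence $v$ is an $i$-stop and (S2) holds on level $i$. No stop is lost.

The only threat to (S1) is that a shortcut split in iteration $i$ has a parent, which then gains a child. In that case the walk of iteration $i+1$ follows the new bundles and halts at the same $x$. It splits the parent between the two halves, leaving two shortcuts with at most four children each.

On each level, only the last bundle and the two halves of a split can be new thin shortcuts. Each new bundle pays for at most four steps of the walk. ∎

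The forest is changed by two operations. Both preserve the invariants and leave every exposed vertex exposed.

- To *link* an arc $(v,w)$, where $v$ is a root and the arc closes no cycle, expose $w$. Add the arc as a $0$-shortcut with $d$ equal to its value. Above it, put a one-child bundle on each level.
- To *cut* an arc $(v,w)$ of $F$, expose $v$ and $w$. Neither vertex is now interior to a shortcut, so each shortcut containing the arc consists of that arc alone. Discard those above level $0$ from the top down, read off the arc's value, and delete the arc. This makes $v$ a root.

### 5.2 Clearing the Levels

Thin shortcuts accumulate, and we remove them by *clearing* a level, which means discarding all of its shortcuts. This is done only between rounds.

Let $t$ count the calls of *expose* so far. At the end of a round, clear level $i\ge1$ if $\lfloor2^it/n\rfloor$ has increased during the round. After the last round, clear all levels $i\ge1$. If a level qualifies, then so does every higher one, because a multiple of $n/2^i$ is a multiple of $n/2^{i+1}$. We can therefore clear from the top down, and (S1) and (S2) are preserved.

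**Lemma 5.2** *At the end of a round with $y$ calls of expose, before clearing, the number $N_i$ of $i$-shortcuts is at most $8(n/2^i+y)$.*

*Proof:* Clearly $N_0\le n$. Let $i\ge1$. When the round began, fewer than $n/2^i$ calls had been made since level $i$ was last cleared, or since the start if it never was. Each call adds at most three thin $i$-shortcuts, and one more if it is part of a link. So at most $4(n/2^i+y)$ of the $i$-shortcuts are thin. The others have four children each and share none. By induction,
$$N_i\ \le\ \tfrac14N_{i-1}+4\Big(\frac n{2^i}+y\Big)\ \le\ 2\Big(\frac{2n}{2^i}+y\Big)+4\Big(\frac n{2^i}+y\Big)\ \le\ 8\Big(\frac n{2^i}+y\Big).\qquad∎$$

**Lemma 5.3** *Over $R$ rounds with $T$ calls of expose in all, the initialization, links, cuts, and clearings take $O((n+R+T)L)$ time.*

*Proof:* The time is $O((n+R+T)L)$ plus a constant per shortcut created or discarded above level $0$. (A split counts as one creation.) All these shortcuts are eventually discarded, so it suffices to count discards. Cuts account for at most $TL$. Level $i$ is cleared at most $1+2^iT/n$ times, at the ends of different rounds. By Lemma 5.2, these clearings discard at most
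$$\Big(1+\frac{2^iT}{n}\Big)\frac{8n}{2^i}+8T\ \le\ 8n+16T$$
shortcuts. Summing over the $L$ levels gives the bound. ∎

### 5.3 The Shortcut Method

We now implement *refine*. Each vertex keeps a doubly linked list of the admissible arcs leaving it. The forest $F$ holds one admissible arc out of each vertex that has any, so its roots are the sinks. It is acyclic by Lemma 4.1. The flow on an arc of $F$, and on its reverse, is represented by the arc's value. It is written back when the arc is cut or the call ends.

After each relabeling or send, we cut the arcs of $F$ that are no longer admissible and update the lists. We then link an admissible arc out of each root that is not a sink. An arc is linked at most once each time it becomes admissible. By Lemma 4.2 there are at most $3nm$ links and $3nm$ cuts, so
$$T\le9nm .$$

The path $P$ for a send from $v$ is the $L$-shortcut that starts at $v$.

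**Lemma 5.4** *This shortcut always exists, and a call of refine makes $O(nm)$ sends.*

*Proof:* At the start of a round the active vertices are roots, by Lemma 4.1, so they are exposed. Exposed vertices stay exposed until the round ends. A send can activate only the last vertex of an $L$-shortcut, which is exposed by (S2). Thus every active vertex is exposed, and one that is not a sink starts an $L$-shortcut.

A nonsaturating send from $v$ ends the turn of $v$. The rest of the wave uses only arcs with tails later in the list, so the arc of $F$ leaving $v$ is not cut. Hence $v$ still starts an $L$-shortcut when the round ends. The round therefore has at most $N_L\le8(n/k+y)$ nonsaturating sends. Summed over $O(n^2)$ rounds, this is $O(n^3/k+T)=O(nm)$. Lemma 4.2 bounds the saturating sends. ∎

**Lemma 5.5** *A call of refine can be carried out in $O(nmL)$ time.*

*Proof:* By Lemma 5.3, maintaining the shortcuts takes $O(nmL)$ time. A send takes constant time, plus $O(L)$ to find each arc it saturates. When $v$ is relabeled, it is a root and all arcs of $F$ entering it are cut. The flows on the arcs at $v$ are then explicit, and one scan of these arcs updates the lists. All such scans take $O(nm)$ time.

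It remains to visit the active vertices in list order. Store the vertex list, with gaps, in an array of $2n$ cells, initially in the second half. A vertex that moves to the front takes the next unused cell of the first half, working from right to left. After every $n$ moves, repack the list into the second half. This costs constant amortized time per relabeling.

Divide the array into $\lceil2n/k\rceil$ blocks of at most $k$ consecutive cells. During a wave, each block keeps a binary heap, keyed by position, of its active vertices that await their turn. We insert the vertices just relabeled when the wave begins, and any other vertex when a send activates it. The wave takes the blocks in order and empties each heap by repeatedly extracting the minimum. Vertices that end their turn still active are saved for the next round.

Each heap operation takes $O(\log k)=O(L)$ time, and there are at most two per relabeling or send. Stepping through the blocks takes $O(1+n/k)$ time per round, which is $O(n^2+n^3/k)=O(nm)$ in all. ∎

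**Theorem 5.6** *In a network with real capacities and costs, and with arithmetic at unit cost, the algorithm finds a minimum-cost circulation, or determines that no circulation exists, in $O(nm\log(n^2/m)\cdot m\log n)$ time. If the costs are integers, the time is*
$$O\big(nm\log(n^2/m)\min\{\log(nC),\,m\log n\}\big).$$

*Proof:* Lemmas 4.2 and 4.3 give (R1) and (R2), so Theorem 3.2 gives correctness and the number of iterations. By Lemmas 3.1 and 5.5, each iteration takes $O(nmL)=O(nm\log(n^2/m))$ time. ∎

## 6 Remarks

The numbers in the computation stay small. For integer data, the flows, the excesses, and the numbers $d$ and $b$ are integers of magnitude $O(nU)$. After $j$ iterations, $\epsilon$ and the prices are multiples of $2^{-j}$ of magnitude $O(nC)$. The algorithm is therefore strongly polynomial in the sense used in [9]. It also ends with prices that certify optimality.

As described, the algorithm uses $O(m+nL)$ space, the second term coming from the table of shortcuts. We have not considered the reduction to blocking flows or the parallel and distributed algorithms of [9], which are separate results. Nor have we tested the shortcut structure experimentally.
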